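# The algebraic complexity of estimating a density at the observation points: Sobolev-Hermite balls, Sobolev balls and Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** Belomestny, Comte and Genon-Catalot define the complexity of a density estimator as the cost of its values at all the observations when its $\mathbb L^2$-risk is at most $\varepsilon^2$. For regularity $s$, they obtain at best $\varepsilon^{-2-3/s}$ for the Hermite estimator and $\varepsilon^{-4-2/s}$ for the sine cardinal estimator. We determine the optimal order over all estimators, with values taken in the leave-one-out sense, in the model of randomized algebraic computation trees (linear operations are free and there is no floor function). It is $\varepsilon^{-2-1/s}\log(1/\varepsilon)$ on both Sobolev-Hermite and Sobolev balls. For $s>1/2$, the least cost per observation on a Sobolev-Hermite ball lies asymptotically between $1/(s+1)$ and $1/s$ times $\log_2(1/\varepsilon)$, and on a Sobolev ball it is multiplied by a factor of order $s$. For Gaussian location mixtures it has order $\log(1/\varepsilon)$, which falls to $\log\log(1/\varepsilon)$ for sub-Gaussian mixing laws. The lower bounds come from an entropy version of the degree bound, which tolerates both approximation and errors.

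## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f\in\mathbb L^2(\mathbb R)$. The sample size needed to estimate $f$ with risk $\varepsilon^2$ is known for most classes of densities. The amount of computation needed is much less well understood. Belomestny et al. (2019, Sect. 4.5) compare two estimators by the cost of their values at $X_1,\dots,X_n$. The sine cardinal estimator costs $\varepsilon^{-4-2/s}$ on a Sobolev ball. They ask whether a lower order is possible, and show that the Hermite estimator costs $\varepsilon^{-2-3/s}$ on a Sobolev-Hermite ball, under a moment condition. We determine how far these orders can be lowered by any estimator and any algebraic algorithm.

Fast algorithms are plentiful. Polynomial kernels can be evaluated by sorting and updating sums (Fan and Marron 1994; Langrené and Warin 2019), and piecewise polynomials give other fast estimators (Acharya et al. 2017; Turner et al. 2020). Lower bounds are rarer. The argument that an algorithm must read enough data excludes sublinear time (see Arias-Castro et al. 2021, Appendix A), and here it gives $\varepsilon^{-2-1/s}$. Aamand et al. (2024) prove trade-offs for a different problem, searching a list of discrete distributions. We know of no earlier unconditional bound, superlinear in the sample size, that covers all estimators of a smooth density.

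The natural tool is the degree bound of Strassen (1973) and Ben-Or (1983), which has randomized and approximate versions (Grigoriev and Karpinski 1997; Cucker and Grigoriev 1999). These results concern a prescribed function and require a good answer on every input. A bound on the risk prescribes no function, and it allows some outputs to be completely wrong on every sample. We therefore measure the graph of the algorithm by the Shannon entropy of its discretization. Algebraic geometry bounds this entropy from above in terms of the cost, and Fano's inequality bounds it from below in terms of the risk.

The resulting bounds are sharp in order on four of the classes considered by Belomestny et al. (2019). The polynomial gap between their two complexities disappears. A smaller advantage of the Hermite-type classes remains, and no algebraic algorithm can remove it. A slightly modified Hermite estimator has optimal order of complexity on Sobolev-Hermite balls with $s>1/2$ and on sub-Gaussian mixtures.

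Section 2 describes the classes and the model of computation. The lower bounds are stated in Sect. 3. Section 4 gives the matching procedures and compares the classes. Section 5 discusses the scope of the results, and Sect. 6 contains the proofs.

## 2 Framework

### 2.1 Classes of densities

We write $\|\cdot\|$ for the $\mathbb L^2$-norm, $f^*$ for the Fourier transform, $\phi$ for the standard normal density and $\lg$ for $\log_2$. Let $h_j(x)=c_jH_j(x)e^{-x^2/2}$ be the orthonormal Hermite functions. For $s>0$, set
$$|f|_s^2=\sum_{j\ge0}j^s\langle f,h_j\rangle^2,\qquad \|f\|_{s,\mathrm{sob}}^2=\int(1+|t|^{2s})|f^*(t)|^2dt .$$
For $L>0$, the Sobolev-Hermite ball $W^s(L)$ consists of the probability densities with $|f|_s^2\le L$. The Sobolev ball $\mathcal W^s(L)$ consists of those with $\|f\|^2_{s,\mathrm{sob}}\le L$.

The inclusions of Bongioanni and Torrea (2006), recalled in Belomestny et al. (2019, Sect. 4.1), and the closed graph theorem give
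$$\|f\|_{s,\mathrm{sob}}+\||x|^sf\|\le C_s(\|f\|+|f|_s),\qquad |f|_s\le C_{s,R}\|f\|_{s,\mathrm{sob}}\ \text{ if }\operatorname{supp}f\subset[-R,R].\tag{1}$$
A density in $W^s(L)$ has $\|f\|^2\le1+L$. Hence $W^s(L)\subset\mathcal W^s(L')$ for some $L'$.

Let $\mathcal F$ be the class of all mixtures $\phi\star\Pi$, with $\Pi$ a probability measure. For $M\ge1$, let $\mathcal F_{\rm sub}(M)$ be the subclass where $\Pi(|u|>t)\le Me^{-t^2/M}$ for all $t>0$. Constants may depend on $s,L,M$, but never on $n$ or $\varepsilon$.

### 2.2 Model of computation

We use algebraic computation trees with the usual nonscalar cost (see Bürgisser et al. 1997). At a given node, a number is *available* if it is a fixed affine combination, with real coefficients, of the inputs and the results of earlier nodes. There are three kinds of nodes.

- An *arithmetic node* computes the product or quotient of two available numbers, or the square root of one.
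- A *test node* branches according to whether an available number is $\ge0$.
- A *leaf* returns a list of available numbers.

Every input must reach a leaf, meeting only nonzero divisors and positive radicands. The *cost* on an input is the number of arithmetic and test nodes visited.

Linear operations and data movement are free, so our lower bounds also hold when they are charged. The floor function, the exponential and the sine are not primitive operations.

### 2.3 Risk and complexity

A *procedure* is a sample size $n\ge2$ and a tree, possibly drawn at random independently of the data, which maps $(X_1,\dots,X_n)$ to $(Y_1,\dots,Y_n)$. The output $Y_i$ estimates $f(X_i)$.

An $\mathbb L^2$-risk does not constrain the values of a function at $n$ points, so the outputs must be tied to the risk by a convention. Let $\hat f_i(x)$ be the $i$-th output when $X_i$ is replaced by $x$. Then $\hat f_i$ is an estimator built on the other observations, and $Y_i=\hat f_i(X_i)$. We define
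$$\mathcal R(f)=\frac1n\sum_{i=1}^n\mathbb E_f\|\hat f_i-f\|^2 .$$
If the outputs are the leave-one-out values of an estimator, this is its ordinary risk for $n-1$ observations. For kernel and projection estimators, leave-one-out values differ from plain values only by the diagonal term and the normalization.

As $X_i$ is independent of $\hat f_i$, Markov's inequality gives
$$\frac1n\sum_{i=1}^n\mathbb P_f\big(|Y_i-f(X_i)|>t\big)\le\frac{\|f\|_\infty\mathcal R(f)}{t^2}.\tag{2}$$

For a class $\mathcal D$, let $T$ be the supremum over $f\in\mathcal D$ of the mean cost of the procedure. The *complexity* and the *cost per observation* are
$$\mathcal C(\varepsilon,\mathcal D)=\inf T,\qquad \tau(\varepsilon,\mathcal D)=\inf T/n .$$
Both infima run over all procedures, of any sample size, with $\sup_{f\in\mathcal D}\mathcal R(f)\le\varepsilon^2$.

## 3 Lower bounds

### 3.1 An entropy inequality

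For a finite set $G\subset\mathbb R$ of cut points, the *label* of $t$ is $Q_G(t)=\#\{g\in G:g\le t\}$. We write $Q_K$ when $G=\{1/K,2/K,\dots,1\}$.

**Proposition 1** *Consider a leaf of a tree with $d$ inputs, reached through $a$ arithmetic nodes. Let $\ell_1,\dots,\ell_{2d}$ be numbers available at this leaf, and let $G_1,\dots,G_{2d}$ be sets of at most $K$ cut points, $K\ge1$. On the inputs reaching the leaf, the vector $(Q_{G_r}(\ell_r))_{r\le2d}$ takes at most*
$$2^a\binom{a+d}{d}(8K)^d$$
*values.*

Counts of this kind go back to Vitushkin (see Yomdin and Comte 2004) and Warren (1968). The Bézout number in the proof is the algebraic degree of quadratic programming (Nie and Ranestad 2009). We give the proof because the exact factor $2^a$ determines our constants.

Let $p$ be a density, $w$ a function from its support to $[0,1]$, and $B\ge1$. We call $(p,w)$ *$(K,B)$-oscillating* if, for some set $G$ of at most $K$ cut points and for $\xi\sim p$, every value of $\big(Q_G(\xi),Q_K(w(\xi))\big)$ has probability at most $B/K^2$. The basic example is a sawtooth with $K$ teeth under the uniform law.

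**Proposition 2** *Let $(p,w)$ be $(K,B)$-oscillating. Consider a tree with independent inputs $\xi_1,\dots,\xi_d\sim p$, outputs $Z_1,\dots,Z_d$ and mean cost $T$. Let $E$ be the mean number of indices with $|Z_i-w(\xi_i)|>1/K$. Then, for all $\beta\in(0,1]$,*
$$(1+2\beta)\,T\ \ge\ (d-E)\lg K-d\lg(128B/\beta).\tag{3}$$

Each approximately correct value thus costs about $\lg K$ operations, however the work is shared between the $d$ points.

### 3.2 Cost per observation

**Theorem 1** *Let $s>0$, $L>0$ and $M\ge1$. As $\varepsilon\to0$,*

(i) $\ \tau(\varepsilon,W^s(L))\ge\Big(\dfrac1{s+1}-o(1)\Big)\lg(1/\varepsilon)$;

(ii) $\ \tau(\varepsilon,\mathcal W^s(L))\ge\Big(\dfrac{2s+1}{3s+1}-o(1)\Big)\lg(1/\varepsilon)$;

(iii) $\ \tau(\varepsilon,\mathcal F)\gtrsim\log(1/\varepsilon)$;

(iv) $\ \tau(\varepsilon,\mathcal F_{\rm sub}(M))\gtrsim\log\log(1/\varepsilon)$.

The sample size is unrestricted, so additional data cannot replace computation. In particular, no sequence of procedures with mean cost $O(n)$ is uniformly consistent on any of these classes.

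The proof uses the risk only through (2). The theorem therefore also holds when $\mathcal R(f)$ is replaced by the in-sample error $n^{-1}\sum_i\mathbb E_f(Y_i-f(X_i))^2$, which needs no leave-one-out convention. The only change is that the constant in (ii) becomes $(2s+1)/(4s+1)$.

## 4 Matching procedures and comparison of the classes

### 4.1 Upper bounds

The algorithms behind the next two propositions are classical: sorting with running sums, binning, and fast polynomial arithmetic. We check their risk and cost on our classes.

**Proposition 3** *For all large $n$, there are procedures satisfying the following bounds uniformly on the class.*

(i) *On $\mathcal W^s(L)$, $s>0$: risk $O(n^{-2s/(2s+1)})$ and cost at most $n\lg n+O(n)$.*

(ii) *On $W^s(L)$, $s>1/2$: risk $O(n^{-2s/(2s+1)})$ and mean cost at most $\frac1{2s+1}n\lg n+O(n)$.*

(iii) *On $\mathcal F$: risk $O(\sqrt{\log n}/n)$ and cost $O(n\log n)$.*

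To bring the Hermite estimator into the model, we replace its Gaussian factor by a polynomial. Set
$$e_m(x)=\mathbf 1_{x^2\le m}\sum_{j<3m}\frac{(-x^2/2)^j}{j!},\qquad \tilde h_j=c_jH_je_m,\qquad Y_i=\frac1{n-1}\sum_{l\ne i}\sum_{j<m}\tilde h_j(X_l)\tilde h_j(X_i).\tag{4}$$

**Proposition 4** *For $2\le m\le n$, the outputs (4) can be computed at cost $O(n\log m)$. On $W^s(L)$ with $s>1/2$, the choice $m=\lceil n^{2/(2s+1)}\rceil$ gives risk $O(n^{-2s/(2s+1)})$. On $\mathcal F_{\rm sub}(M)$, the choice $m=\lceil b\log n\rceil$ with $b=b(M)$ large enough gives risk $O(\sqrt{\log n}/n)$.*

### 4.2 Complexity

**Theorem 2** *Let $s>0$, $L>0$ and $M\ge1$. As $\varepsilon\to0$, the exact orders of $\tau$ and $\mathcal C$ are those of Table 1. Moreover, up to $o(1)$ terms,*
$$\frac1{s+1}\le\frac{\tau(\varepsilon,W^s(L))}{\lg(1/\varepsilon)}\le\frac1s\quad\text{for }s>\tfrac12,\qquad\frac{2s+1}{3s+1}\le\frac{\tau(\varepsilon,\mathcal W^s(L))}{\lg(1/\varepsilon)}\le2+\frac1s\quad\text{for }s>0.\tag{5}$$

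**Table 1** Optimal orders for algebraic computation trees

| Class | Cost per observation $\tau$ | Complexity $\mathcal C$ | Belomestny et al. (2019) |
|---|---|---|---|
| $W^s(L)$ | $\log(1/\varepsilon)$ | $\varepsilon^{-2-1/s}\log(1/\varepsilon)$ | $\varepsilon^{-2-3/s}$ at best |
| $\mathcal W^s(L)$ | $\log(1/\varepsilon)$ | $\varepsilon^{-2-1/s}\log(1/\varepsilon)$ | $\varepsilon^{-4-2/s}$ |
| $\mathcal F_{\rm sub}(M)$ | $\log\log(1/\varepsilon)$ | $\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)$ | not stated |
| $\mathcal F$ | $\log(1/\varepsilon)$ | $\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$ | not stated |

The two balls have the same minimax rate, and so do the two classes of mixtures. Computation separates them. For $s>1/2$, (5) shows that the ratio $\tau(\varepsilon,\mathcal W^s(L))/\tau(\varepsilon,W^s(L))$ eventually lies between $2s/3$ and $2s+5$. For mixtures, the corresponding ratio has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

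The cause is the same in both cases. A translation invariant class contains densities made of many low bumps spread over a long interval. These do not worsen the minimax rate, but they are expensive to evaluate. The Hermite-type classes limit this spreading.

## 5 Concluding remarks

The logarithmic factors depend on the model, as they do for sorting. With a unit-cost floor function and indirect addressing, the procedure of Proposition 3(ii) runs in time $O(n)$. If rounding a real number to a $b$-bit address costs $b$, our lower bounds apply, since bisection simulates the rounding. On the two balls, the orders in Table 1 remain valid when linear operations are charged. For mixtures, we claim the upper bounds only for the nonscalar cost.

Theorem 1 concerns the whole task defined by Belomestny et al. (2019), and the obstruction it finds lies in the evaluation at the $n$ points. In cases (i)–(iii), a single density depending on $\varepsilon$ is already hard. We do not know whether computing only the coefficients of an arbitrary rate-optimal estimator requires superlinear time. The gaps between the constants in (5) also remain open.

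## 6 Proofs

### 6.1 Proof of Proposition 1

Let $z\in\mathbb R^{d+a}$ list the inputs and the results of the arithmetic nodes on the path. The result $y$ of node $j$ satisfies an equation $q_j(z)=0$, where $q_j$ is $y-uv$, $yv-u$ or $y^2-u$, with $u,v$ affine in the earlier coordinates. Each $\ell_r$ is an affine function of $z$. For each label vector that occurs, choose one input realizing it, called its witness.

*Perturbation.* Shift each $G_r$ to the left by $\gamma_r>0$, and replace the equations by $q_j=\delta_j$. Let $V$ be their real solution set. At a witness the new equations can be solved successively, and the solution is continuous at $\delta=0$, because divisors are nonzero and radicands positive. So, for $(\gamma,\delta)$ in a nonempty open set, each witness gives a point of $V$ with the same labels for the shifted cut points. From now on $G_r$ denotes the shifted set.

For $I\subset\{1,\dots,2d\}$ and $g\in\prod_{r\in I}G_r$, consider the section
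$$V_{I,g}=\{z\in V:\ \ell_r(z)=g_r\text{ for }r\in I\}.$$
By Sard's theorem, we may choose $(\gamma,\delta)$ so that the $a+|I|$ equations of every section have independent gradients at each of its points. A section is then empty if $|I|>d$, and smooth otherwise. There are at most $4^dK^d$ sections with $|I|\le d$. Choose $c\in\mathbb R^{d+a}$ so that $|z-c|^2$ has only nondegenerate critical points on all of them (Milnor 1963, Theorem 6.6).

*Counting critical points.* Fix a nonempty section. Take orthonormal coordinates $y\in\mathbb R^\nu$ on the affine space $\{\ell_r=g_r,\ r\in I\}$, where $\nu=a+d-|I|$, and let $c'$ be the projection of $c$ on it. Each critical point gives a nonsingular solution $(y,\lambda)$ of
$$q_j(y)=\delta_j\quad(j\le a),\qquad y-c'=\sum_{j\le a}\lambda_j\nabla q_j(y).$$
There are $a$ equations of bidegree at most $(2,0)$ and $\nu$ of bidegree at most $(1,1)$. The bihomogeneous Bézout theorem (Morgan and Sommese 1987) bounds the number of isolated complex solutions by the coefficient of $t_1^\nu t_2^a$ in $(2t_1)^a(t_1+t_2)^\nu$. This coefficient is $2^a\binom\nu a\le2^a\binom{a+d}d$.

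*Counting labels.* A label vector determines a box in $\mathbb R^{2d}$. If it occurs, the set of $z\in V$ with $\ell(z)$ in the closure of this box is closed and nonempty. Let $z^*$ be a point of this set nearest to $c$, and let $I=\{r:\ell_r(z^*)\in G_r\}$. Then $z^*$ is a local minimum of $|z-c|^2$ on the corresponding section, so it is one of the critical points counted above. Since $\ell(z^*)$ lies in at most $2^{|I|}\le2^d$ closed boxes, at most $2^d\cdot4^dK^d\cdot2^a\binom{a+d}d$ label vectors occur. □

### 6.2 Proof of Proposition 2

We may assume $T<\infty$. Let $\mathsf H$ denote entropy in bits, and set
$$U=(Q_G(\xi_i))_{i\le d},\qquad W=(Q_K(w(\xi_i)))_{i\le d},\qquad \hat W=(Q_K(Z_i))_{i\le d}.$$
Let $a$ and $b$ be the random numbers of arithmetic and test nodes visited. The outcomes of the tests form a binary prefix code for the leaf, so the entropy of the leaf is at most $\mathbb Eb$. Given the leaf, Proposition 1 bounds the number of values of $(U,\hat W)$. Using $\binom{a+d}d\beta^d\le(1+\beta)^{a+d}$ and $\lg(1+\beta)\le\min(1,2\beta)$, we get
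$$\mathsf H(U,\hat W)\le\mathbb Eb+(1+2\beta)\mathbb Ea+d\lg(16K/\beta)\le(1+2\beta)T+d\lg(16K/\beta).\tag{6}$$

In the other direction, independence gives $\mathsf H(U,W)\ge d\lg(K^2/B)$. Define $\Phi_i=W_i-\hat W_i\in\{-1,0,1\}$ if $|Z_i-w(\xi_i)|\le1/K$, and $\Phi_i=*$ otherwise. Unless $\Phi_i=*$, the pair $(\hat W_i,\Phi_i)$ determines $W_i$. Hence
$$\mathsf H(W_i\mid\hat W_i)\le2+\mathbb P(\Phi_i=*)\lg(K+1)\le3+\mathbb P(\Phi_i=*)\lg K.$$
It follows that
$$\mathsf H(U,\hat W)\ge\mathsf H(U,W)-\sum_i\mathsf H(W_i\mid\hat W_i)\ge(2d-E)\lg K-d\lg(8B).$$
Comparison with (6) gives (3). □

### 6.3 Proof of Theorem 1

We first record a norm estimate. If $\psi\in C_c^\infty(0,1)$, $0<h\le1$ and $|\theta_j|\le1$, then
$$\Big\|\sum_{j=0}^{K-1}\theta_j\psi(\cdot/h-j)\Big\|_{s,\rm sob}^2\le C_{\psi,s}Kh^{1-2s}.\tag{7}$$
Indeed, the supports are disjoint, so the $r$-th derivative has squared norm at most $Kh^{1-2r}\|\psi^{(r)}\|^2$. Hölder's inequality on the Fourier side handles noninteger $s$.

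*Reduction to Proposition 2.* Consider a procedure with risk at most $\varepsilon^2$ and mean cost at most $T$ on the class. Suppose that $f$ is in the class, that $f\ge\alpha p$ with $0<\alpha<1$, and that $(p,w)$ is $(K,B)$-oscillating.

Let $S$ contain each index $i\le n$ independently with probability $\alpha$. Draw $X_i=\xi_i\sim p$ for $i\in S$, and draw the other $X_i$ from $(f-\alpha p)/(1-\alpha)$. This produces an i.i.d. sample from $f$. Suppose that, for $i\in S$, a number $Z_i$ is computed from $(X_i,Y_i)$ at cost at most $D$.

Condition on $S$, on the observations outside $S$ and on the random tree. What remains is a deterministic tree with $|S|$ independent inputs of law $p$. Inequality (3) is linear in $T$, $d$ and $E$, so it can be averaged over the conditioning. This gives
$$(1+2\beta)\Big(\frac Tn+D\Big)\ge(\alpha-\eta)\lg K-\lg\frac{128B}\beta,\qquad \eta=\frac1n\sum_i\mathbb P\Big(i\in S,\ |Z_i-w(\xi_i)|>\frac1K\Big).\tag{8}$$
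Fix $\beta\in(0,1/8)$. Constants below may depend on $\beta$. The *middle* of an interval is what remains after removing a proportion $\beta$ at each end.

**(i)** Choose an integer $R$ such that $J=[-R,R]$ satisfies $\int_J\phi>1-\beta$. Let $\chi\in C_c^\infty$ equal $1$ on $J$, and let $P_N$ be the Taylor polynomials of $\phi$. They converge to $\phi$ with all derivatives on $\operatorname{supp}\chi$, and $|\phi|_s=0$ because $\phi$ is proportional to $h_0$.

By (1), normalizing $\phi+\chi(P_N-\phi)$ for a large fixed $N$ therefore gives a positive density $f_0\le1/2$ with $|f_0|_s^2\le L/4$ and $\int_Jf_0>1-\beta$. On $J$, it equals a polynomial $P$.

Take $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\psi(u)=u$ on $[\beta,1-\beta]$. For an integer $k$, set $K=2Rk$ and
$$f=f_0+A\Psi,\qquad\Psi(x)=\sum_{j=0}^{K-1}\psi\big(k(x+R)-j\big),\qquad A=ck^{-s}.$$
By (1) and (7), for $c$ small and $k$ large, $f$ belongs to $W^s(L)$ and $f\le1$.

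Divide $J$ into $K$ intervals $J_j$ of length $1/k$. Let $\alpha p$ equal $\inf_{J_j}f$ on the middle of $J_j$ and vanish elsewhere, where $\alpha$ is its total mass. As $k\to\infty$, $\alpha$ tends to $(1-2\beta)\int_Jf_0>1-3\beta$. Set $w=\Psi$. Under $p$, each $J_j$ has probability at most $2R/(\alpha K)$, and given the interval, $w$ is uniform on $[\beta,1-\beta]$. So $(p,w)$ is $(K,B)$-oscillating with $B$ independent of $k$.

Take $Z_i=(Y_i-P(X_i))/A$, so that $D\le\deg P$. By (2),
$$\eta\le\varepsilon^2K^2/A^2\le C\varepsilon^2k^{2s+2}.$$
This is at most $\beta$ for $k=\lfloor c'\varepsilon^{-1/(s+1)}\rfloor$ with $c'$ small. Then (8) yields
$$\frac Tn\ge\frac{1-4\beta}{1+2\beta}\cdot\frac{\lg(1/\varepsilon)}{s+1}-C .$$
Let $\varepsilon\to0$, then $\beta\to0$.

**(ii)** Now take $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi(u)=u$ on $[\beta,1-\beta]$. Its integral $\mu$ is at most $1/2+\beta$. Set
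$$f=A\sum_{j=0}^{K-1}\psi(\cdot/h-j),\qquad h=C_1K^{-1/(2s+1)},\qquad A=\frac1{\mu Kh}.$$
This is a density. For large $K$, (7) gives $\|f\|_{s,\rm sob}^2\le C/(Kh^{2s+1})$, which is at most $L$ if $C_1$ is large.

Let $\alpha p$ be the restriction of $f$ to the middles of the intervals $[jh,(j+1)h]$, and let $w=f/A$. Then $\alpha=(1/2-\beta)/\mu\ge1-4\beta$. Under $p$ the intervals are equally likely, and given the interval, $w$ has density at most $4$. So $B=4$ is admissible.

Take $Z_i=Y_i/A$. Since $\|f\|_\infty\le A$, (2) gives
$$\eta\le\varepsilon^2K^2/A\le C\varepsilon^2K^{(6s+2)/(2s+1)}.$$
Choose $K=\lfloor c'\varepsilon^{-(2s+1)/(3s+1)}\rfloor$ and conclude as in (i).

**(iii)** Let $f=K^{-1}\sum_{j=0}^{K-1}\phi(\cdot-jK)$. Let $p$ be uniform on the union of the intervals $[jK+1,jK+2]$, and put $w(x)=\phi(x-jK)$ on the $j$-th one. Then $f\ge\alpha p$ with $\alpha=\phi(2)$. Since $|\phi'|\ge2\phi(2)$ on $[1,2]$, we may take $B=1/(2\phi(2))$.

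For large $K$, we have $|Kf-w|\le K\phi(K-2)\le1/(2K)$ on the support of $p$. With $Z_i=KY_i$, (2) gives $\eta\le4K^4\varepsilon^2$. For $K=\lfloor\varepsilon^{-1/3}\rfloor$, $\eta$ tends to $0$ and (8) gives the claim.

**(iv)** Here the oscillations are exponentially small, and subtracting a polynomial baseline would cost too much. We let a second run of the procedure compute the baseline.

Let $\Pi_0=\mathcal N(0,1/2)$ and $f_0=\phi\star\Pi_0$. Given an observation $x$, the mixing variable has law $\mathcal N(x/3,1/3)$. Hence
$$\int\phi(x-u)\sin(6\pi ju)\,\Pi_0(du)=e^{-6\pi^2j^2}f_0(x)\sin(2\pi jx).$$
An odd perturbation of the density of $\Pi_0$ changes neither its mass nor the law of $|u|$, and $\Pi_0(|u|>t)\le e^{-t^2}$. Therefore
$$f_0(x)\Big(1+\sum_{j\ge1}b_j\sin(2\pi jx)\Big)\in\mathcal F_{\rm sub}(M)\quad\text{whenever}\quad\sum_j|b_j|e^{6\pi^2j^2}\le1.\tag{9}$$

Set $A=e^{-6\pi^2K^2}$, $w(x)=\sin(2\pi Kx)$ and $f_1=f_0(1+Aw)$. Let $p$ be uniform on $\bigcup_{j=0}^{K-1}[j/K,(j+1/8)/K]$, and let $\kappa=f_0(1)$. Then $(p,w)$ is $(K,2)$-oscillating, and both $f_0$ and $f_1$ are at least $\alpha p$, with $\alpha=\kappa/8$.

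Generate one sample from $f_0$ and one from $f_1$ as in the reduction, with the same $S$ and the same $\xi_i$. Run the procedure on both, with outputs $Y_i$ and $Y_i'$. Put $Z_i=(Y_i'/Y_i-1)/A$ if $Y_i\ge\kappa/2$, and $Z_i=0$ otherwise. After conditioning, the combined tree still has only $|S|$ inputs. So (8) holds with $2T$ in place of $T$ and $D=2$.

Let $t=\kappa A/(6K)$. If $|Y_i-f_0(\xi_i)|\le t$ and $|Y'_i-f_1(\xi_i)|\le t$, then $Y_i\ge\kappa/2$ and
$$\Big|\frac{Y_i'}{Y_i}-\frac{f_1(\xi_i)}{f_0(\xi_i)}\Big|\le\frac{3t}{\kappa/2}=\frac AK,$$
so $|Z_i-w(\xi_i)|\le1/K$. By (2),
$$\eta\le2\varepsilon^2/t^2\le C\varepsilon^2K^2e^{12\pi^2K^2}.$$
This tends to $0$ for $K=\lfloor\sqrt{\log(1/\varepsilon)}/(4\pi)\rfloor$, and (8) gives $T/n\gtrsim\log\log(1/\varepsilon)$. □

### 6.4 Proof of Proposition 3

**(i) and (iii).** Let $p_j$ be the orthonormal Legendre polynomials on $[-1,1]$, and set $\Lambda(u)=\mathbf 1_{|u|\le1}\sum_{j<D}p_j(0)p_j(u)$. This kernel has integral $1$, and its moments of orders $1,\dots,D-1$ vanish. Since $p_j(0)^2\le1$,
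$$\|\Lambda\|^2\le D,\qquad|\Lambda^*(t)-1|\le\sqrt{2D}\,|t|^D/D!.$$
The leave-one-out kernel estimator with bandwidth $h$ satisfies
$$\mathcal R(f)\le\frac D{(n-1)h}+\frac1{2\pi}\int|\Lambda^*(ht)-1|^2|f^*(t)|^2dt.$$

For (i), take $D=\lceil s\rceil$, so that $|\Lambda^*(t)-1|\le C|t|^s$, and take $h=n^{-1/(2s+1)}$.

For (iii), take $D=\lceil2\log n\rceil$ and $h=\sqrt D/e$. The first term is $e\sqrt D/(n-1)$. As $|f^*(t)|\le e^{-t^2/2}$, the second is at most
$$Dh^{2D}\,\Gamma(D+\tfrac12)/D!^2\le Dh^{2D}/D!\le De^{-D}.$$

To compute the outputs, sort the data with at most $n\lceil\lg n\rceil$ tests. One sweep with $O(n)$ tests finds all the windows $\{l:|X_l-X_i|\le h\}$. Compute the powers $X_i^r$ for $r<D$. Their sums over each window are then available. Each $Y_i$ is a polynomial of degree less than $D$ in $X_i$, with coefficients affine in these sums. The total cost is at most $n\lg n+O(nD)$. For fixed $D$, prefix sums give the window sums with $O(n)$ additions.

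**(ii)** Let $k=\lceil n^{1/(2s+1)}\rceil$ and $D=\lceil s\rceil$. Divide $[-k,k)$ into bins of length $1/k$. Use the projection estimator on the functions that are polynomials of degree less than $D$ on each bin and vanish elsewhere.

The projection kernel is at most $D^2k$ on the diagonal, so the variance term is at most $D^2k/(n-1)$. Standard piecewise polynomial approximation bounds the squared bias by
$$Ck^{-2s}\|f\|_{s,\rm sob}^2+k^{-2s}\||x|^sf\|^2,$$
which is $O(k^{-2s})$ by (1).

Doubling followed by bisection finds the bin of $X_i$ with at most $\lg k+2\lg(2+|X_i|)+O(1)$ tests. The rest costs $O(D)$ per observation. Finally,
$$\mathbb E_f\lg(2+|X_1|)\le\|(1+|x|)^sf\|\ \big\|(1+|x|)^{-s}\lg(2+|x|)\big\|,$$
which is bounded on $W^s(L)$ when $s>1/2$. □

### 6.5 Proof of Proposition 4

*Risk.* Mehler's formula gives, for $0<\rho<1$,
$$\sum_j\rho^jh_j^2(x)=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Big(-\frac{1-\rho}{1+\rho}x^2\Big).$$
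Taking $\rho=1-1/m$ yields the classical bound $\sum_{j<m}h_j^2\le e\sqrt{m/\pi}$. No moment condition is therefore needed.

Write $\tilde h_j=rh_j$, with $r(x)=e_m(x)e^{x^2/2}$. For $x^2\le m$,
$$|r(x)-1|\le e^{m/2}\frac{(m/2)^{3m}}{(3m)!}\le e^{m/2}(e/6)^{3m}\le e^{-m}.$$
Thus $0\le r\le2$ everywhere, and the variance term is at most $16e\sqrt{m/\pi}/(n-1)$.

Let $\mathsf P_m$ be the orthogonal projection on $\operatorname{span}(h_0,\dots,h_{m-1})$. The mean of $\hat f_i$ is $r\mathsf P_m(rf)$, and
$$\|r\mathsf P_m(rf)-f\|\le2\|f-\mathsf P_mf\|+3\|(r-1)f\|.$$
Consequently,
$$\mathcal R(f)\lesssim\frac{\sqrt m}n+\|f-\mathsf P_mf\|^2+e^{-2m}\|f\|^2+\int_{x^2>m}f^2 .$$

On $W^s(L)$, the last three terms are $O(m^{-s})$, by the definition of the ball and (1). On $\mathcal F_{\rm sub}(M)$, Belomestny et al. (2019, Sect. 7.6) prove that $\|f-\mathsf P_mf\|^2\le Ce^{-cm}$, with $c,C>0$ depending only on $M$. On that class we also have $f\le1$, so the last term is at most $\mathbb P_f(X_1^2>m)\le Me^{-m/(4M)}+2e^{-m/8}$. Both rates follow.

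*Cost.* We use two classical facts about nonscalar cost (Bürgisser et al. 1997, Chaps. 2–3). Multiplying polynomials of degree $O(m)$, or dividing power series modulo $t^m$, costs $O(m)$. Evaluating a polynomial of degree $O(m)$ at $m$ points costs $O(m\log m)$.

Split the sample into $\lceil n/m\rceil$ blocks of at most $m$ points. All the weights $u_i=e_m(X_i)$ are obtained at cost $O(n\log m)$. Within a block, the sums $\sum_iu_iX_i^j$, $j<m$, are the first coefficients of the series $\sum_iu_i/(1-X_it)$. Adding these fractions along a binary tree and expanding the result costs $O(m\log m)$. The coefficients of
$$P(x)=\sum_{j<m}c_j^2H_j(x)\sum_{l\le n}u_lH_j(X_l)$$
are then available. With $P_0=\sum_{j<m}c_j^2H_j^2$, we have $(n-1)Y_i=u_iP(X_i)-u_i^2P_0(X_i)$. Two more multipoint evaluations finish the computation. □

### 6.6 Proof of Theorem 2

We first bound the sample size from below. By choosing $i$ at random, a procedure yields an estimator based on $N=n-1$ observations with risk $\mathcal R(f)$.

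We apply Assouad's lemma (Tsybakov 2009, Theorem 2.12) in the following form. Suppose that densities $f_\theta$, $\theta\in\{0,1\}^k$, satisfy $\|f_\theta-f_{\theta'}\|^2\gtrsim N^{-1}\sum_j|\theta_j-\theta_j'|$, and that the $\chi^2$-divergence between neighbours is $O(1/N)$. Then every estimator has maximal risk $\gtrsim k/N$.

For the two balls, take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, and set
$$f_\theta(x)=f_0(x)+ck^{-s}\sum_{j=0}^{k-1}\theta_j\psi(kx-j),\qquad k=\lceil N^{1/(2s+1)}\rceil.$$
Here $f_0=\phi$ for $W^s(L)$, and $f_0$ is a centred normal density of large fixed variance for $\mathcal W^s(L)$. For small $c$, membership follows from (1) and (7). The bumps have disjoint supports and squared norms of order $1/N$, and $f_\theta\ge f_0/2$. Both conditions therefore hold.

For mixtures, use (9) with $b_j=\theta_j/\sqrt N$ for $1\le j\le k=\lfloor\sqrt{\log N}/(4\pi)\rfloor$. The sum in (9) is at most $kN^{-1/8}\le1$ for large $N$. The separation condition follows from the orthogonality of the sines on $[0,1]$, where $f_0\ge f_0(1)$. The $\chi^2$ condition follows from $f_\theta\ge f_0/2$. (On $\mathcal F$, the resulting rate is due to Kim 2014.)

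A risk of at most $\varepsilon^2$ thus forces $n\gtrsim n_\varepsilon$, where $n_\varepsilon=\varepsilon^{-2-1/s}$ for the balls and $n_\varepsilon=\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}$ for the mixtures. Hence $\mathcal C\gtrsim n_\varepsilon\tau$, and Theorem 1 gives all the lower bounds.

For the upper bounds, take $n=\lceil Cn_\varepsilon\rceil$ with $C$ large. Use Proposition 3(i) for $\mathcal W^s(L)$ and for $W^s(L)\subset\mathcal W^s(L')$, Proposition 3(iii) for $\mathcal F$, and Proposition 4 for $\mathcal F_{\rm sub}(M)$. For the balls, $\lg n=(2+1/s)\lg(1/\varepsilon)+O(1)$, so Proposition 3(i)–(ii) gives the upper constants in (5). □
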